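# Retraining When Earlier Models Stay in Circulation: Optimal Rates and a Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models write a growing share of the data on which their successors are trained. Existing theory shows that the usual $n^{-1/2}$ estimation rate can survive this feedback if real data keep arriving and the synthetic data come from the latest model. However, a released model cannot be recalled, and the learner rarely knows how much each old version is still used. We study estimation when the synthetic data come from an *unknown mixture of all earlier releases* and every release must be accurate.

For a Gaussian mean, and for other smooth scalar families whose parameter powers have suitable unbiased estimators, the optimal error is $n^{-1/8+o(1)}$. It becomes $n^{-1/6+o(1)}$ if the share of real data is known exactly. Neither exponent improves when 99% of the data are real. For Gaussian means in $d$ dimensions, the optimal exponent never exceeds $(\sqrt5-1)/4$ and tends to this value as $d\to\infty$. On a finite alphabet, no learner is consistent. Finally, tagging a fraction $O(\log^2 n/n)$ of the $n$-th model's output restores the rate $n^{-1/2}$, whereas a fraction $n^{-1-\zeta}$ does not, for any $\zeta>0$.

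## 1 Introduction

Samples from deployed models enter later training sets, usually with no record of their origin. Repeated training on such data can degrade a model, an effect known as *model collapse* [1, 2]. Recent work shows that fresh real data can contain the damage in the estimation of means, Gaussians and discrete distributions [3, 4, 5]. For example, if the real share is known and bounded away from zero, hiding the origin of the samples costs only a constant factor in discrete distribution estimation [4]. These analyses assume that the synthetic part of each new batch comes from the *most recent* model.

In practice, old versions continue to produce data, in proportions set by their users. Kanabar and Gastpar [6] note that the most-recent-model assumption may fail in realistic settings. Replay of arbitrary earlier outputs has been studied in online classification [7] and language generation [8]. To our knowledge, the accuracy attainable under replay in statistical estimation has remained open, even for a Gaussian mean. One could treat the synthetic samples as arbitrary mean-shifted outliers, but the optimal error in that model is of order $(\log n)^{-1/2}$ [9].

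A coin illustrates the difficulty. Suppose 90% of the tosses are real and the learner has released the estimates $0.4$ and $0.6$. A new toss is heads with probability $0.9\theta+0.1y$, where $\theta$ is the true bias and $y\in[0.4,0.6]$ depends on which release is more popular. The pairs $(\theta,y)=(0.49,0.59)$ and $(0.51,0.41)$ both give a fair coin, so no amount of further data separates them. Each release can thus make later estimation harder.

This raises three questions. 1) How fast can a sequence of released models approach the truth? 2) How does the answer depend on the model family and its dimension? 3) How much information about the origin of the samples restores the usual rate?

Our analysis combines moment methods for mixtures [10, 11] with the theory of online bidding [12]. App. B discusses related work. The contributions are as follows.

1. We formulate estimation under an unknown mixture of earlier releases (Sec. 2).
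2. We determine the optimal exponents for scalar models (Sec. 3.1) and their limit for high-dimensional Gaussian means (Sec. 3.2). We also show that consistency is impossible on finite alphabets (Sec. 3.3).
3. We show that the tagging rate needed for the parametric rate is $n^{-1+o(1)}$ (Sec. 4).

## 2 Problem Formulation

Consider a family of distributions $\{P_\xi:\xi\in\Xi\}$ with $\Xi\subseteq\mathbb R^d$. Real data follow $P_\theta$ for an unknown $\theta\in\Theta\subseteq\Xi$. Unless stated otherwise, $\Theta=[-1,1]^d$ and $\Xi\supseteq[-2,2]^d$. The main example is $P_\xi=\mathcal N(\xi,I_d)$ with $\Xi=\mathbb R^d$.

**Retraining process.** The learner first releases a model $\hat\theta_0\in\Xi$. In round $n\ge1$, the *environment* chooses a probability vector $(\alpha_n,w_{n,0},\dots,w_{n,n-1})$. This choice may depend on $\theta$ and on everything that has happened so far. Conditionally on the past, a sample is drawn as

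$$X_n\sim\alpha_nP_\theta+\sum_{i<n}w_{n,i}P_{\hat\theta_i}.\tag{1}$$

The learner sees $X_n$, but neither its source nor the weights, and releases $\hat\theta_n\in\Xi$. It may randomize and use the entire history. It may also repeat its previous release, which covers training in batches.

**Share of real data.** Fix $\alpha\in(0,1)$. With a *hidden share*, the learner knows only that $\alpha_n\ge\alpha$. With a *known share*, $\alpha_n=\alpha$ in every round. We call weights *admissible* if they satisfy the relevant condition.

**Accuracy over time.** A learner with a single deadline could withhold all updates until then. We are interested in systems whose current model must always be accurate.

**Definition 2.1 (Optimal exponent).** An exponent $\gamma$ is *achievable* if, for each $\delta>0$, there are a learner and a constant $C$ such that

$$\Pr\big(\|\hat\theta_n-\theta\|\le Cn^{-\gamma}\text{ for all }n\ge1\big)\ge1-\delta$$

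for all $\theta\in\Theta$ and all environments. The supremum of achievable exponents is $\gamma^{\rm hid}$ for a hidden share and $\gamma^{\rm kn}$ for a known share.

Clearly $\gamma^{\rm hid}\le\gamma^{\rm kn}$. If all the weights were disclosed, the learner could subtract the synthetic contribution, and the exponent for a Gaussian mean would be $1/2$.

## 3 Optimal Rates of Retraining

We use two assumptions on the family. The first is needed for the scalar impossibility results and the second for the algorithms.

**Assumption 3.1 (Smoothness, $d=1$).** There is a closed interval $J\subseteq\Theta$ of positive length on which the $P_\xi$ have positive densities $p_\xi$ with respect to a common measure. These densities are infinitely differentiable in $\xi$. For every $m\ge1$, the function $\Phi_m=\sup_{\xi\in J}|\partial_\xi^mp_\xi|$ satisfies $\sup_{\mu\in J}\int\Phi_m^2/p_\mu<\infty$.

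**Assumption 3.2 (Estimable powers).** There is a constant $A$ such that, for every multi-index $m$, some statistic $H_m$ satisfies $\mathbb E_\xi H_m=\xi^m$ and $\mathbb E_\xi H_m^2\le e^{A(1+|m|^2)}$ for all $\xi\in[-2,2]^d$.

Both hold for Gaussian means. In one dimension, $\Phi_m(x)/p_\mu(x)\le C_m(1+|x|)^me^{2|x|}$, and the Hermite polynomial $H_m$ has mean $\xi^m$ and second moment $\sum_j\binom mj^2j!\,\xi^{2(m-j)}\le9^mm!$. In higher dimensions one takes products. Both also hold for the Poisson family with mean $3+\xi$, using linear combinations of falling factorials.

### 3.1 Scalar models: the exact exponents

We start with the intuition. Suppose the distinct releases so far are $z_1,\dots,z_k$, at distances $\varepsilon_1\gg\dots\gg\varepsilon_k$ from $\theta$. An unbiased estimator of $\prod_s(\xi-z_s)$ has mean zero under every released model, so it is unaffected by which of them are replayed. However, its signal at $\theta$ is only $\varepsilon_1\cdots\varepsilon_k$. Hence $n$ samples give accuracy $\varepsilon_{k+1}\approx n^{-1/2}/(\varepsilon_1\cdots\varepsilon_k)$.

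To maintain exponent $\gamma$, the learner must replace $z_k$ by time $n\approx\varepsilon_k^{-1/\gamma}$. With $x_k=\log(1/\varepsilon_k)$, this requires

$$x_1+\dots+x_{k+1}\le\frac{x_k}{2\gamma}.$$

This is the constraint of online bidding, where the best possible ratio is $4$. A known share removes the factor $\varepsilon_k$ from the signal, which lowers the required value of $1/(2\gamma)$ to $3$. The following theorem shows that no learner can improve on this calculation.

**Theorem 3.3 (Scalar exponents).** *Let $d=1$ and suppose Assumptions 3.1 and 3.2 hold. For every $\alpha\in(0,1)$,*

$$\gamma^{\rm hid}=\tfrac18\qquad\text{and}\qquad\gamma^{\rm kn}=\tfrac16 .$$

Achievability is proved in App. C.1 and impossibility in App. C.2. The learner (App. A) is deterministic and changes its model only $O(\log\log n)$ times in $n$ rounds. The impossibility result covers randomized learners with arbitrary release schedules.

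The exponent $1/8$ also governs the expected error, and attaining it requires no knowledge of $\alpha$.

**Proposition 3.4 (Expected error).** *In the setting of Thm. 3.3 with a hidden share, a learner that does not use $\alpha$ achieves*

$$\mathbb E|\hat\theta_n-\theta|\le\alpha^{-1}n^{-1/8}e^{O((\log\log n)^2)}$$

*uniformly over $\theta$ and environments. No learner achieves $O(n^{-\gamma})$ uniformly for any $\gamma>1/8$.*

The estimator is a clipped ratio of two sample averages plus a small random perturbation (App. C.3).

### 3.2 Higher dimensions: a golden-ratio limit

In several dimensions, the learner can displace successive releases in different directions, so that their effects do not multiply. A loss still remains. The direction of an update made at time $t$ is known to accuracy $t^{-1/2}$ at best. Afterwards, each sample may carry information of order only $t^{-2\gamma}$ about that direction. Its accuracy then stalls until time $t^{1+2\gamma}$, which forces $\gamma(1+2\gamma)\le1/2$.

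**Theorem 3.5 (Effect of the dimension).** *Let $P_\xi=\mathcal N(\xi,I_d)$ with $d\ge2$, and let $\alpha\in(0,1)$. There is an absolute constant $C$ such that*

$$\frac{\sqrt5-1}4-\frac{C\log d}{d}\ \le\ \gamma^{\rm hid}\ \le\ \gamma^{\rm kn}\ \le\ \frac{\sqrt5-1}4 .$$

*Moreover, $\gamma^{\rm hid}\ge1/8$ and $\gamma^{\rm kn}\ge1/6$.*

The proof is in App. C.4. Here $d$ is fixed as $n$ grows, and the constant in Def. 2.1 may depend on it. Since $(\sqrt5-1)/4\approx0.309$, the parametric rate is unattainable in every dimension.

### 3.3 Finite alphabets: failure of consistency

The algorithms above use the fact that a mixture of distinct Gaussians is not itself Gaussian. On a finite alphabet, every mixture of models is another model, and the obstruction in the coin example cannot be avoided.

**Proposition 3.6.** *Let $\Theta=\Xi$ be the simplex of distributions on $q\ge2$ symbols, with $P_\xi=\xi$ and any known share $\alpha<1$. For every learner and Lebesgue-almost every $\theta$, there is an environment in which $\Pr(\hat\theta_n\to\theta)=0$.*

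The proof is in App. C.5. Thus the most-recent-model assumption in [4] cannot simply be dropped.

## 4 Impacts of Tagging

We now let each release come with a *tagging rate* $\tau_n$. A sample drawn from release $i$ displays the index $i$ with probability $\tau_i$, independently of its value. Real samples are never tagged.

When the weights are known, a watermark that misses most synthetic samples is of little use [6]. In our setting, rare tags have another use: they reveal how much each model is being used. Recent models are close to $\theta$, so their weights need only be estimated crudely.

**Theorem 4.1 (Threshold for tagging).**

*(i) Let $\Theta$ be compact and convex with squared diameter at most $v$. Suppose each $P_\xi$, $\xi\in\Theta$, has mean $\xi$ and $\mathbb E_\xi\|X-\xi\|^2\le v$. With a hidden share, there is a learner with $\tau_n=O(\log^2n/(\alpha^2n))$ such that*

$$\mathbb E\|\hat\theta_n-\theta\|^2\le\frac{200\,v}{\alpha^2n}\qquad\text{for all }n\ge1.$$

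*(ii) Let $P_\xi=\mathcal N(\xi,I_d)$ and $\zeta>0$. If $\tau_n\le n^{-1-\zeta}$ for all large $n$, then even with a known share, no exponent above $\max\{\frac{\sqrt5-1}4,\frac1{2+2\zeta}\}<\frac12$ is achievable.*

Part (i) covers Gaussian means ($v=4d$) and finite alphabets in one-hot encoding ($v=2$). Its error has the order obtained in [4] with known weights. The proofs are in App. C.6 and App. C.4, respectively.

## 5 Conclusion & Limitations

When earlier models remain in use in unknown proportions, releasing an accurate model makes later estimation harder. We determined the resulting exponents for scalar models and in the high-dimensional Gaussian limit, and showed that a vanishing tagging rate removes the loss.

The exact exponent for a fixed $d\ge2$ remains open, as do the $n^{o(1)}$ factors. Our impossibility results concern worst-case weights and learners that release members of the model family. Thm. 4.1(i) assumes that tags are never forged and that they survive at the stated rate.

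## Appendix A. The Retraining Procedure

**Algorithm 1.** The inputs are a target exponent $\gamma$ and parameters $\lambda>1$, $\eta>0$, $b\ge1$. Put

$$g=\frac1{2\gamma},\quad x_k=b\lambda^k,\quad\varepsilon_k=e^{-x_k},\quad N_k=\lceil e^{2gx_k}\rceil,\quad\nu_k=e^{-(g-\eta)x_k}.$$

Let $e_1,e_2,\dots$ be the standard basis vectors, indexed modulo $d$. Set $\Theta_0=\Theta$ and release $z_0=(2,\dots,2)$. For $k=0,1,2,\dots$:

1. Keep $z_k$ as the current model while collecting the next $N_k$ samples, called *epoch $k$*. Let $\bar H_m$ be the average of $H_m$ over these samples.
2. Let $\Theta_{k+1}$ consist of all $\xi\in\Theta_k$ for which some admissible weights $(a,w_0,\dots,w_k)$ satisfy
$$\Big|\bar H_m-a\xi^m-\sum_{s\le k}w_sz_s^m\Big|\le\nu_k\qquad\text{for all }|m|\le2k+4.$$
3. Let $\xi_{k+1}$ be the lexicographically first point of the compact set $\Theta_{k+1}$, or $0$ if the set is empty. Release $z_{k+1}=\xi_{k+1}+\varepsilon_{k+1}e_{k+1}$.

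The offset in step 3 keeps each release from landing too close to $\theta$.

## Appendix B. Related Work

**Self-consuming training.** In the accumulation setting [13, 14], the training pool contains samples from all earlier models, but each model contributes only in the round after its release. The same holds in analyses with fresh real data [3, 4, 5, 6]. Wang and Zhang [15] study the cost of a hidden real share in classification, with synthetic labels from the current classifier.

**Replay.** Dmitriev et al. [7] introduced an adversary that may label an example with any earlier hypothesis, and they characterize mistake bounds against it. Racca et al. [8] study replay for language generation in the limit. Model (1) is a statistical counterpart with a guaranteed share of real data.

**Mixtures and bidding.** Slow rates caused by nearby mixture components are well understood when the mixture is fixed [10, 11], including the case of one known component [16]. We take Hermite moment estimates, polynomial test functions and moment matching from this literature, particularly [10]. Our problem differs because the learner's own outputs become the nuisance components. The optimal ratio $4$ for deterministic online bidding is classical (see [12]), and Lemma C.2 adapts the standard argument.

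## Appendix C. Derivations and Proofs

### C.1 Proof of Theorem 3.3: achievability

We begin with facts about Alg. 1 that hold in every dimension. For a polynomial $f$, let $\|f\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma C.1.** *For $b$ large enough, with probability at least $1-\delta$ we have $\theta\in\Theta_k$ for all $k$. On this event, let $\xi\in\Theta_{j+1}$, and let $f$ have degree at most $2j+4$ and vanish at $z_0,\dots,z_j$. If $f(\theta)=0$, or if the share is known, then*

$$|f(\xi)-f(\theta)|\le2\|f\|\nu_j/\alpha.\tag{2}$$

**Proof.** The environment's weights, averaged over epoch $k$, are admissible. With these weights and $\xi=\theta$, the expression in step 2 is an average of $N_k$ martingale differences. All releases lie in $[-2,2]^d$, so Assumption 3.2 bounds their second moments. By Chebyshev's inequality and a union bound, the failure probability is at most

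$$\sum_{k\ge0}(2k+5)^d\exp\big(A(1+(2k+4)^2)-2\eta b\lambda^k\big).$$

This tends to zero as $b\to\infty$.

Now subtract the constraints satisfied by $\xi$ and $\theta$ in epoch $j$, and combine them using the coefficients of $f$. The terms involving the $z_s$ vanish. This leaves $|a'f(\xi)-af(\theta)|\le2\|f\|\nu_j$ with $a,a'\ge\alpha$. For a known share, $a=a'=\alpha$. Both cases of (2) follow. ∎

We work on this event and prove by induction that, for $k\ge1$,

$$\|\xi-\theta\|\le\varepsilon_k/(8d)\qquad\text{for all }\xi\in\Theta_k.\tag{3}$$

This implies that $\gamma$ is achievable. Indeed, (3) gives $\|z_k-\theta\|\le2\varepsilon_k$. For large $b$, the model $z_k$ is current only at times $n<N_0+\dots+N_k\le4e^{2gx_k}$, so its error is at most $2(4/n)^\gamma$. The first $N_0$ rounds are absorbed into the constant.

For the induction, fix $k\ge0$, assume (3) for the indices $1,\dots,k$, and take $\xi\in\Theta_{k+1}$. Write $\Lambda$ for a constant that depends only on $d$ and $\alpha$ and may change between lines. It suffices to show

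$$\|\xi-\theta\|\le\Lambda^{k+1}e^{-(\lambda+\eta)x_k},\tag{4}$$

because $\Lambda^{k+1}e^{-\eta x_k}\le1/(8d)$ for all $k$ once $b$ is large.

Now let $d=1$ and $\lambda=2$, and put $\omega(y)=\prod_{r=0}^k(z_r-y)$. By (3), the offsets, and the choice $z_0=2$, every $y$ between $\xi$ and $\theta$ satisfies $z_r-y\ge\varepsilon_r/2$ for $0\le r\le k$.

*Hidden share.* Let $\gamma<1/8$ and choose $\eta$ with $g-2\eta\ge4$. Since $x_0+\dots+x_k\le2x_k$, we have $\omega(\xi)\ge2^{-k-1}e^{-2x_k}$. Applying (2) to $f(y)=(y-\theta)\omega(y)$ gives

$$|\xi-\theta|\le\Lambda^{k+1}e^{-(g-\eta-2)x_k},$$

which implies (4).

*Known share.* Let $\gamma<1/6$ and choose $\eta$ with $g-2\eta\ge3$. Between $\xi$ and $\theta$, all terms of $\omega'$ have the same sign. Hence $|\omega'|\ge\prod_{r<k}(\varepsilon_r/2)\ge2^{-k}e^{-x_k}$ there. Applying (2) to $f=\omega$ gives

$$|\xi-\theta|\le\Lambda^{k+1}e^{-(g-\eta-1)x_k},$$

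which implies (4). ∎

### C.2 Proof of Theorem 3.3: impossibility

For an exponent $\gamma$ and a power of two $N$, define

$$E_N=\{\|\hat\theta_n-\theta\|\le n^{-\gamma}\text{ for every power of two }n\ge N\}.$$

For every $\gamma$ above the claimed exponent and every learner, we show that

$$\inf_{\theta,\ \text{environment}}\Pr(E_N)\to0\qquad\text{as }N\to\infty.\tag{5}$$

This rules out every exponent $\gamma''>\gamma$ in Def. 2.1. It also rules out a uniform expected error $O(n^{-\gamma''})$, which would give $\Pr(E_N)\to1$ by Markov's inequality and a union bound.

We represent the learner's randomness by a seed independent of $\theta$. We also use the standard bound $\mathrm{TV}(Q^{\otimes T},R^{\otimes T})\le\sqrt{T\chi^2(Q\|R)}$, which follows from Pinsker's inequality and $\mathrm{KL}\le\chi^2$. The proof needs two lemmas.

**Lemma C.2 (Bidding).** *For each $\kappa\in(1,4)$ there is $L<\infty$ with the following property. Let $c,x_1,\dots,x_M>0$ and $s_l=x_1+\dots+x_l$. If*

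$$x_{k+1}\le\max\Big\{c,\ \max_{1\le l\le k}(\kappa x_l-s_l)\Big\}\qquad\text{for }0\le k<M,$$

*then $x_M\le Lc$.*

**Proof.** Let $c_k$ be the right-hand side, so $c_0=c$. Let $l_1<\dots<l_q$ be the indices at which $c_l>c_{l-1}$. Put $y_i=x_{l_i}$ and $S_i=y_1+\dots+y_i$, with $S_0=0$. For $i<q$,

$$y_{i+1}\le c_{l_i}=\kappa y_i-s_{l_i}\le\kappa y_i-S_i,$$

so $S_{i+1}\le\kappa(S_i-S_{i-1})$. The ratios $r_i=S_{i+1}/S_i$ therefore satisfy $r_1\le\kappa$ and

$$r_i\le\kappa(1-1/r_{i-1})\le(\kappa/4)\,r_{i-1}.$$

Since every $r_i$ exceeds $1$, the number $q$ is at most some $q_0(\kappa)$. At each of the $q$ indices, $c_l\le\kappa x_l\le\kappa c_{l-1}$. Take $L=\kappa^{q_0}$. ∎

Put $\sigma=0$ for a hidden share and $\sigma=1$ for a known share.

**Lemma C.3 (Hiding an interval).** *For each $M$ there are constants $K_0$ and $B$, depending also on $\alpha$ and the family, with the following property. Let $1\le k\le M$, let $z_1,\dots,z_k\in J$, and let $C\subseteq J$ be an interval. Suppose that $\varepsilon_1\le1$, $\varepsilon_{s+1}\le\varepsilon_s/4$, $|C|\le\varepsilon_k/K_0$, and*

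$$\varepsilon_s\le|\xi-z_s|\le2\varepsilon_s\qquad\text{for all }\xi\in C,\ s\le k.$$

*Then there is a distribution $R$, depending only on $C$ and the $z_s$, such that every $\theta\in C$ has an admissible mixture $Q_\theta$ of $P_\theta,P_{z_1},\dots,P_{z_k}$ with*

$$\chi^2(Q_\theta\|R)\le B\,|C|^2W_k^2,\qquad W_k=\prod_{s=1}^{k-\sigma}\varepsilon_s.$$

**Proof.** Let $\mu$ be the midpoint of $C$ and $\omega(y)=\prod_{s=1}^k(y-z_s)$. For $\xi\in C$ and $r<s$ we have $|\xi-z_s|\le|\xi-z_r|/2$. Consequently,

$$|\xi-z_r|\le2|z_s-z_r|\qquad\text{for all }\xi\in C,\ r\ne s.\tag{6}$$

Write $p[\,\cdot\,]$ for divided differences of $\xi\mapsto p_\xi$, and abbreviate the list $z_1,\dots,z_k$ by $z$. By the mean value theorem, a divided difference on $m+1$ nodes in $J$ is bounded pointwise by $\Phi_m$.

*Hidden share.* Let $\beta=(1+\alpha)/2$, and let $L_0,\dots,L_k$ be the Lagrange basis for the nodes $\theta,z_1,\dots,z_k$. Set

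$$R=\beta P_\mu+\frac{1-\beta}k\sum_{s=1}^kP_{z_s},\qquad Q_\theta=\beta L_0(\mu)P_\theta+\sum_{s=1}^k\Big(\frac{1-\beta}k+\beta L_s(\mu)\Big)P_{z_s}.$$

By (6), $|L_s(\mu)|\le2^{k}|C|/\varepsilon_s\le2^M/K_0$ for $s\ge1$. Also $\sum_{s=0}^kL_s=1$. Thus $Q_\theta$ is admissible when $K_0$ is large. By the interpolation remainder formula, the density of $R-Q_\theta$ is

$$\beta(\mu-\theta)\,\omega(\mu)\,p[\theta,z,\mu].$$

Its absolute value is at most $2^k|C|W_k\Phi_{k+1}$.

*Known share.* Let $L_1,\dots,L_k$ be the Lagrange basis for the nodes $z_1,\dots,z_k$. Set

$$R=\alpha P_\mu+\frac{1-\alpha}k\sum_{s=1}^kP_{z_s},\qquad Q_\theta=\alpha P_\theta+\sum_{s=1}^k\Big(\frac{1-\alpha}k-\alpha\big(L_s(\theta)-L_s(\mu)\big)\Big)P_{z_s}.$$

On $C$, (6) gives $|L_s|\le2^k$, and logarithmic differentiation gives $|L_s'|\le k2^k/\varepsilon_k$. The corrections to the weights are therefore at most $M2^M/K_0$ in absolute value, and they sum to zero. Thus $Q_\theta$ is admissible when $K_0$ is large. Using the remainder formula at both $\theta$ and $\mu$, the density of $Q_\theta-R$ is

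$$\alpha\big(\omega(\theta)-\omega(\mu)\big)\,p[z,\theta]+\alpha\,\omega(\mu)(\theta-\mu)\,p[z,\theta,\mu].$$

On $C$ we have $|\omega'|\le k2^kW_k$ and $|\omega|\le2^kW_k$. The absolute value of this density is therefore at most $k2^k|C|W_k(\Phi_k+\Phi_{k+1})$.

In both cases the density of $R$ is at least $\alpha p_\mu$, so Assumption 3.1 gives the bound. ∎

**Parameters.** Fix $\gamma>\gamma'>1/(8-2\sigma)$. Then $\kappa_0=1/(2\gamma')+\sigma<4$. Choose $\kappa\in(\max\{1,\kappa_0\},4)$, take $L$ from Lemma C.2, and choose $M$ with

$$\gamma(\gamma/\gamma')^{M-1}>L.\tag{7}$$

Fix $K\ge\max\{1,K_0\}$, and let $N$ be large in terms of all these constants.

**The environment.** Draw $\theta$ uniformly from the middle third of $J$. A *cell* is a half-open interval obtained from this middle third by repeated halving.

Let $T_0=N$, and let $C_0$ be the largest cell containing $\theta$ with $|C_0|\le1/(K\sqrt N)$. Phase $0$ consists of the rounds $1,\dots,T_0$ and uses the mixture $\alpha P_\theta+(1-\alpha)P_{\hat\theta_0}$. For $k=1,\dots,M$, proceed as follows.

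1. Put $z_k=\hat\theta_{T_{k-1}}$, and stop if $z_k=\theta$. Otherwise let $D_k$ be the largest cell with $\theta\in D_k\subseteq C_{k-1}$ and $K|D_k|\le\operatorname{dist}(z_k,D_k)$. Put $\varepsilon_k=\operatorname{dist}(z_k,D_k)$.
2. Stop if $\varepsilon_k>T_{k-1}^{-\gamma}$ or $k=M$.
3. Let $T_k$ be the smallest power of two that is at least $\varepsilon_k^{-1/\gamma'}$. Let $C_k$ be the largest cell with $\theta\in C_k\subseteq D_k$ and $|C_k|\le1/(K\sqrt{T_k}\,W_k)$.
4. In phase $k$, the rounds $T_{k-1}+1,\dots,T_k$, use the mixture $Q_\theta$ of Lemma C.3 for $C_k$ and $z_1,\dots,z_k$.

After stopping, the environment returns to the mixture of phase $0$.

As long as the accuracy test in step 2 passes, the times $T_k$ increase and

$$\varepsilon_1\le N^{-\gamma},\qquad\varepsilon_{s+1}\le\varepsilon_s^{\gamma/\gamma'}\le\varepsilon_s/4.\tag{8}$$

Every point of $C_k\subseteq D_s$ is at distance between $\varepsilon_s$ and $2\varepsilon_s$ from $z_s$. In particular, $z_s\in J$ for large $N$. Also $|C_k|\le\varepsilon_k/K$. Lemma C.3 therefore applies in step 4.

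**The learner cannot see inside the current cell.** Define an *ideal* process by replacing $Q_\theta$ with the corresponding $R$ in each phase $k\ge1$. In phase $0$, replace $\theta$ in the mixture by the midpoint of $C_0$. After enlarging $B$, Assumption 3.1 and convexity bound the $\chi^2$ divergence in phase $0$ by $B|C_0|^2$.

Given $\theta$ and a common history, the samples of any one phase have laws within total variation $\sqrt B/K$ in the two processes. The processes can thus be coupled to agree until stopping, except with probability $M\sqrt B/K$.

In the ideal process, $\theta$ is uniform on the latest cell, conditionally on the seed, the samples and all cells so far. This follows by induction from two observations:

- The number of samples in a phase and their law are functions of the conditioning variables, so these samples do not change the conditional law of $\theta$.
- The possible values of the next cell are the maximal cells satisfying a condition that does not involve $\theta$. They partition the current cell up to one point, and the next cell is the part containing $\theta$.

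Let $F$ be the event that $|z_k-\theta|<|C_{k-1}|/K$ for some $k$ that is reached. Its probability in the ideal process is at most $2M/K$. In the real process, therefore,

$$\Pr(F)\le M(2+\sqrt B)/K.\tag{9}$$

**Accuracy forces $F$.** Suppose $E_N$ holds and $F$ does not. Then $z_k\ne\theta$ and $\varepsilon_k\le|z_k-\theta|\le T_{k-1}^{-\gamma}$ at each step, so the construction reaches $k=M$. Put

$$x_k=\log(1/\varepsilon_k),\quad s_k=x_1+\dots+x_k,\quad c_k=\log(1/|C_k|),\quad V=\log(6K^2).$$

Since $F$ fails, $\varepsilon_k\ge|z_k-\theta|/2\ge|C_{k-1}|/(2K)$. Hence $x_k\le c_{k-1}+V$.

If $D_k\ne C_{k-1}$, then the parent cell of $D_k$ violates the condition in step 1. This gives $2K|D_k|>\varepsilon_k-|D_k|$, so $|D_k|\ge\varepsilon_k/(3K)$. In either case, $|D_k|\ge|C_{k-1}|/(6K^2)$.

By maximality, $|C_k|\ge\min\{|D_k|,\,1/(2K\sqrt{T_k}W_k)\}$. Moreover, $\sqrt{T_k}\,W_k\le\sqrt2\,e^{\kappa_0x_k-s_k}$. It follows that

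$$c_k\le\max\{c_{k-1},\ \kappa_0x_k-s_k\}+V,\qquad c_0\le\tfrac12\log N+V.$$

Iterating, for $0\le k<M$,

$$x_{k+1}\le\max\Big\{\tfrac12\log N,\ \max_{1\le l\le k}(\kappa_0x_l-s_l)\Big\}+(M+1)V.$$

Every $x_l$ is at least $\gamma\log N$. For large $N$, the term $(M+1)V$ is therefore at most $\frac12\log N$ and at most $(\kappa-\kappa_0)x_l$. Lemma C.2 with $c=\log N$ now gives $x_M\le L\log N$. But (8) gives $x_M\ge\gamma(\gamma/\gamma')^{M-1}\log N$, contradicting (7).

Thus $E_N\subseteq F$ for large $N$. The bound (9) is an average over $\theta$, so some $\theta$ satisfies $\Pr(E_N)\le M(2+\sqrt B)/K$. Since $K$ is arbitrary, (5) follows. ∎

### C.3 Proof of Proposition 3.4

The negative statement follows from (5). For the positive statement, let $\varepsilon_k=2^{-2^k}$ and $z_0=2$, and keep $z_k$ current during an epoch of $\varepsilon_k^{-8}$ samples.

Put $\omega_k(y)=\prod_{r=0}^k(y-z_r)$. Linear combinations of the $H_m$ give unbiased estimators of $\omega_k(\xi)$ and $\xi\omega_k(\xi)$. Let $G_0$ and $G_1$ be their averages over epoch $k$. Choose $\xi_{k+1}\in[-1,1]$ to minimize $|G_1-\xi G_0|$, and release

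$$z_{k+1}=\xi_{k+1}+\varepsilon_{k+1}U_{k+1},$$

where $U_{k+1}$ is a fresh uniform variable on $[-1,1]$.

Let $a\ge\alpha$ be the average real share in the epoch. Write $G_0=a\omega_k(\theta)+\Delta_0$ and $G_1=a\theta\omega_k(\theta)+\Delta_1$. Each $\Delta_i$ is an average of martingale differences. Given the history before the epoch, its expected absolute value is at most $e^{O(k^2+1)}\varepsilon_k^4$. Comparing the objective at $\xi_{k+1}$ and at $\theta$ gives

$$\alpha\,|\omega_k(\theta)|\,|\xi_{k+1}-\theta|\le2(|\Delta_0|+|\Delta_1|).$$

We also have $|\xi_{k+1}-\theta|\le2$. With $s=1-2^{-k}$, the inequality $\min\{1,y\}\le y^s$ yields

$$\mathbb E|\xi_{k+1}-\theta|\le\alpha^{-1}e^{O(k^2+1)}\,\varepsilon_k^{4s}\ \mathbb E|\omega_k(\theta)|^{-s}.$$

Given everything before $U_r$ is drawn, the expectation of $|z_r-\theta|^{-s}$ is at most $\varepsilon_r^{-s}/(1-s)=2^k\varepsilon_r^{-s}$. Also $|z_0-\theta|\ge1$ and $\varepsilon_1\cdots\varepsilon_k\ge\varepsilon_k^2$. Hence $\mathbb E|\omega_k(\theta)|^{-s}\le2^{k^2}\varepsilon_k^{-2s}$. Since $\varepsilon_k^{2s}=4\varepsilon_{k+1}$,

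$$\mathbb E|z_{k+1}-\theta|\le\alpha^{-1}e^{O(k^2+1)}\varepsilon_{k+1}.$$

Whenever $z_k$ is current, $n\le2\varepsilon_k^{-8}$ and $k=O(\log\log n)$. The bound follows. ∎

### C.4 Proof of Theorem 3.5 and Theorem 4.1(ii)

Each coordinate of the Gaussian process obeys (1) in dimension one. Running the scalar learner on every coordinate gives $\gamma^{\rm hid}\ge1/8$ and $\gamma^{\rm kn}\ge1/6$.

**Achievability in high dimension.** We run Alg. 1 with a hidden share and continue the induction of App. C.1. Thus (3) holds up to index $k$, we have $\xi\in\Theta_{k+1}$, and we must prove (4).

Let $k'=\max\{0,k-d\}$ and $S=\{k'+1,\dots,k'+d\}$. For $s\in S$, put $u_s=(z_s-\theta)/\varepsilon_s$ if $s\le k$, and $u_s=e_s$ otherwise. By (3), $\|u_s-e_s\|\le1/(8d)$. The matrix with columns $u_s$ is thus within $1/8$ of a permutation matrix in operator norm, and its inverse has norm at most $2$.

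Define affine functions $c_s$ by

$$y-\theta=\sum_{s\in S}c_s(y)\,u_s.$$

Then $c_s(\theta)=0$, and $c_s(z_r)=\varepsilon_s\mathbf 1\{r=s\}$ for $k'<r\le k$. For $s\le k$, (3) also gives $|c_s(\xi)|\le\varepsilon_s/4$.

The older releases are removed by the polynomial $\Omega(y)=\prod_{r=0}^{k'}\|y-z_r\|^2$. We have $\|\xi-z_0\|\ge1$ and $\|\xi-z_r\|\ge\varepsilon_r/2$ for $1\le r\le k$. Therefore

$$\Omega(\xi)\ge4^{-k}e^{-\rho x_k},\qquad\rho=\frac{2\lambda^{1-d}}{\lambda-1}.$$

Write $g'=g-\eta$. We bound each coordinate $c_s(\xi)$ using up to two epochs.

- Let $j=\min\{s-1,k\}\ge k'$. The polynomial $c_s\Omega$ has degree $2k'+3$ and vanishes at $\theta,z_0,\dots,z_j$. Since $\xi\in\Theta_{j+1}$, (2) gives
$$|c_s(\xi)|\le\Lambda^{k+1}\exp(\rho x_k-g'x_j).$$
- If $s\le k$, the polynomial $c_s(c_s-\varepsilon_s)\Omega$ has degree $2k'+4$ and vanishes at $\theta,z_0,\dots,z_k$. Applying (2) in epoch $k$ gives
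$$|c_s(\xi)|\le\Lambda^{k+1}\exp(\rho x_k+x_s-g'x_k).$$

For $s\le k$ we have $x_j=x_s/\lambda$. The geometric mean of the two bounds, with weights $\lambda/(\lambda+g')$ and $g'/(\lambda+g')$, eliminates $x_s$:

$$|c_s(\xi)|\le\Lambda^{k+1}\exp\big(-(\psi(g')-\rho)x_k\big),\qquad\psi(g)=\frac{g^2}{\lambda+g}.$$

For $s>k$, the first bound already implies this, because $j=k$ and $g'\ge\psi(g')$. So (4) holds for small $\eta$ whenever $\psi(g)>\lambda+\rho$.

Let $\varphi=(1+\sqrt5)/2$. Then $\psi(\varphi\lambda)=\lambda$, and $\psi'\ge3/4$ on $[\lambda,\infty)$. Thus $g=\varphi\lambda+2\rho$ suffices. Taking $\lambda=d^{2/d}$ gives $\rho\le\lambda/(d\log d)$, so $g=\varphi+O(\log d/d)$. Since $1/(2\varphi)=(\sqrt5-1)/4$, this proves the lower estimate on $\gamma^{\rm hid}$.

**Impossibility in every dimension.** We prove Thm. 4.1(ii). The upper estimate in Thm. 3.5 is the special case $\tau_n=0$, $\zeta=1$.

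Fix $\gamma<1/2$ above the stated threshold. We can then choose $\beta$ and $\eta>0$ with

$$\frac1{2\gamma}<\beta<\min\{1+2\gamma,\,1+\zeta\},\qquad\frac12+2\eta<\beta\gamma.$$

Draw $\theta\sim\mathcal N(0,I_d/N)$. The environment below is defined for all $\theta\in\mathbb R^d$, and $\Pr(\theta\in\Theta)\to1$. To prove (5), it suffices to show that $\Pr(E_N)\to0$ under this prior.

The environment uses $\alpha P_\theta+(1-\alpha)P_{\hat\theta_0}$ through round $t$, where $t$ is the first power of two $n>N$ with

$$\|\hat\theta_n-\hat\theta_{n/2}\|\ge n^{-1/2-\eta}.$$

Generate this phase from i.i.d. variables $Y_n\sim P_\theta$ and auxiliary randomness independent of $\theta$ and the $Y_n$. The auxiliary randomness includes the learner's seed. Let $\mathcal G_n$ be generated by it and by $Y_1,\dots,Y_n$. Given $\mathcal G_n$, the parameter $\theta$ is Gaussian with covariance $I_d/(N+n)$. The same holds at the stopping time $t$ on the event $\{t<\infty\}$.

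If $t=\infty$ and $E_N$ holds, summing the increments gives $\|\hat\theta_N-\theta\|\le3N^{-1/2-\eta}$. By the posterior at time $N$, this has probability $O(N^{-\eta})$.

Suppose $t<\infty$. Put

$$z=\hat\theta_{t/2},\quad z'=\hat\theta_t,\quad\ell=\|z'-z\|,\quad u=(z'-z)/\ell,\quad\Delta=t^{-1/2-2\eta}.$$

Round $\langle\theta,u\rangle$ down to a multiple of $\Delta$, and write $\theta=\mu+hu$ accordingly, with $0\le h<\Delta$. Let $T$ be the power of two in $[t^\beta,2t^\beta)$. After round $t$, the environment uses

$$Q=\alpha P_\theta+\Big(\frac{1-\alpha}2+\frac{\alpha h}\ell\Big)P_z+\Big(\frac{1-\alpha}2-\frac{\alpha h}\ell\Big)P_{z'}.$$

This is admissible for large $N$, since $h/\ell\le t^{-\eta}$. Compare it with $R=\alpha P_\mu+\frac{1-\alpha}2(P_z+P_{z'})$. The density of $Q-R$ is

$$\alpha h\int_0^1\big(\partial_up_{\mu+shu}-\partial_up_{z+s\ell u}\big)\,ds,$$

where $\partial_u$ is the derivative in the parameter along $u$.

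Let $G$ be the event that $t<\infty$ and both $z$ and $z'$ lie within $3t^{-\gamma}$ of $\mu$. It contains $E_N\cap\{t<\infty\}$. On $G$, for large $N$, the density above is bounded in absolute value by

$$4\alpha\Delta t^{-\gamma}\sup_{\|\xi-\mu\|\le1}\|\nabla_\xi^2p_\xi\|.$$

Hence $\chi^2(Q\|R)\le C_d\Delta^2t^{-2\gamma}$. On $G$, we can therefore replace the samples of rounds $t+1,\dots,T$ by untagged samples from $R$, at a total variation cost of at most

$$\sqrt{2C_d\,t^{\beta-1-2\gamma}}+2t^\beta(t/2)^{-1-\zeta}.$$

This is $o(1)$ uniformly over $t>N$.

In the process with this replacement, condition on $\mathcal G_t$, on the component of $\theta$ orthogonal to $u$, and on the fresh randomness used to sample from $R$. Then $y=\langle\theta,u\rangle$ has a Gaussian density $f$ with $\max f\le\sqrt t\le1/\Delta$. The release $\hat\theta_T$ depends on $y$ only through the grid interval containing $y$. Since $f$ has total variation $2\max f$, its suprema over the grid intervals sum to at most $1/\Delta+2\max f\le3/\Delta$. Consequently,

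$$\Pr\big(|\langle\hat\theta_T,u\rangle-y|\le T^{-\gamma}\big)\le6T^{-\gamma}/\Delta\le6t^{1/2+2\eta-\beta\gamma}=o(1).$$

Adding the three error terms gives $\Pr(E_N)\to0$. ∎

### C.5 Proof of Proposition 3.6

Draw $\theta$ uniformly from the simplex and condition on the learner's seed. The environment uses $\alpha\theta+(1-\alpha)\hat\theta_0$ until the first time $t$ at which the affine hull of the releases contains the simplex.

The history at any finite time takes finitely many values, so the conditional law of $\theta$ given that history is absolutely continuous. Almost surely, then, $\theta$ lies in none of the lower-dimensional affine hulls that occur. If $t=\infty$, these hulls stabilize at a closed set that misses $\theta$, and $\hat\theta_n\not\to\theta$.

If $t<\infty$, the convex hull of $\hat\theta_0,\dots,\hat\theta_t$ contains a ball in the hyperplane of the simplex. Choose its center $\bar z$ and radius $r>0$ as functions of the history. Let $\mu$ be the first point, in a fixed dense sequence in the simplex, with $\|\mu-\theta\|<(1-\alpha)r/\alpha$. Then

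$$y=\bar z+\frac\alpha{1-\alpha}(\mu-\theta)$$

is a mixture of releases. From now on, the environment uses

$$\alpha\theta+(1-\alpha)y=\alpha\mu+(1-\alpha)\bar z.$$

The tuple $(t,X_1,\dots,X_t,\mu)$ takes countably many values. Given this tuple, $\theta$ has an absolutely continuous law and is independent of all later samples. It therefore equals $\lim_n\hat\theta_n$ with probability zero. Fubini's theorem gives the statement for almost every $\theta$. ∎

### C.6 Proof of Theorem 4.1(i)

Choose any $z_0\in\Theta$. For $2^k-1\le n\le2^{k+1}-2$, release $z_k$ with tagging rate

$$\pi_k=\min\Big\{1,\ \frac{200(k+1)^2}{\alpha^22^k}\Big\}.$$

This sequence is nonincreasing and has the claimed order. Epoch $k$ consists of the $2^k$ rounds $2^k,\dots,2^{k+1}-1$, whose samples come from $\theta$ and $z_0,\dots,z_k$.

In epoch $k$, put $I_n=1/\pi_s$ and $Z_n=z_s$ if sample $n$ carries a tag from the block of releases of $z_s$. If it carries no tag, put $I_n=0$ and $Z_n=z_k$. Define

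$$D_n=X_n-z_k-I_n(Z_n-z_k).$$

Let $\bar D$ and $\bar I$ be the epoch averages, and let $\hat a=\max\{\alpha,1-\bar I\}$. The next model $z_{k+1}$ is the projection of $z_k+\bar D/\hat a$ onto $\Theta$.

Put $\Gamma=\max_{s\le k}\|z_s-\theta\|^2/\pi_s$. Since $\pi_k\le\pi_s$, we have $\|z_s-z_k\|^2/\pi_s\le4\Gamma$. Given the past,

$$\mathbb ED_n=\alpha_n(\theta-z_k),\qquad\mathbb E\|D_n\|^2\le4v+8\Gamma,\qquad\mathbb EI_n=1-\alpha_n,\qquad\mathbb EI_n^2\le1/\pi_k.$$

Let $a\ge\alpha$ be the epoch average of the $\alpha_n$. Then $|\hat a-a|\le|1-\bar I-a|$, and

$$z_k+\frac{\bar D}{\hat a}-\theta=\frac{\big(\bar D-a(\theta-z_k)\big)+(a-\hat a)(\theta-z_k)}{\hat a}.$$

Both $\bar D-a(\theta-z_k)$ and $1-\bar I-a$ are averages of $2^k$ martingale differences. Projection cannot increase the error, so

$$\mathbb E\|z_{k+1}-\theta\|^2\le\frac{2\,(4v+9\,\mathbb E\Gamma)}{\alpha^22^k}.\tag{10}$$

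We show by induction that $\mathbb E\|z_s-\theta\|^2\le100v/(\alpha^22^s)$. The case $s=0$ follows from the diameter bound. Suppose it holds for all $s\le k$. In $\Gamma$, bound the terms with $\pi_s=1$ by $v$ and the remaining terms by their sum:

$$\mathbb E\Gamma\le v+\sum_{s\ge0}\frac v{2(s+1)^2}\le2v.$$

Then (10) is at most $88v/(\alpha^22^{k+1})$, which completes the induction. Finally, $z_k$ is current only when $n<2^{k+1}$, which gives the bound $200v/(\alpha^2n)$. ∎
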